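# The Limits of Straight-Party Election Control with One Message per Candidate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In straight-party voting, each party has $k$ candidates and collects the scores that voters assign to them. Abouei Mehrizi and D'Angelo showed that, if a single message spreading in a social network promotes the whole target party, then the gain in score can be approximated within $1-1/e-\epsilon$ for every scoring rule. They left open the case in which each candidate has its own message and its own seeds.

We study this case when all messages support candidates of the target party. The messages spread either through a common cascade or through independent cascades. For each of the two models, and for every fixed scoring rule, number of parties and party size, we give an NP-hardness bound and a randomized polynomial-time algorithm whose factors match up to a universal constant. For the Borda rule they match asymptotically in $k$: the factor is $(1+o(1))/\sqrt k$ with a common cascade and $(1+o(1))\ln k/k$ with independent cascades. For $r$-approval with $r\ge2$, the factor is $(2+o(1))/k$ with a common cascade, while with independent cascades every constant factor is NP-hard, even for two parties of two candidates.

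**Keywords:** Computational Social Choice, Election Control, Influence Maximization, Hardness of Approximation.

## 1. Introduction

Political campaigns use social media to reach voters through other voters. A campaign gives a message to a few users, called seeds, and those who eventually receive it may revise their preferences. The election control problem asks for the most effective choice of seeds within a budget.

Abouei Mehrizi and D'Angelo [1] introduced this problem for parliamentary elections with $t$ parties of $k$ candidates each. They proved that the gain in seats is NP-hard to approximate within any factor. They then considered *straight-party voting* (SPV), where the objective is the total score of the target party. There they obtained the optimal factor $1-1/e-\epsilon$ for the gain in score, called the *difference of votes* (DoV), and constant factors for the *margin of victory* (MoV). None of these factors depends on $k$ or on the scoring rule.

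Their model has one message, which promotes all $k$ target candidates at once. In their conclusions they propose a separate message, with separate seeds, for each candidate. We ask how much of their guarantee survives this change. The difficulty is that a promoted candidate may only overtake a member of the same party, so a voter may need several messages before the party gains anything.

**Our results.** We consider one supporting message for each target candidate, where giving one message to one seed costs one unit of budget. The messages use either the same live edges (*correlated model*) or independently sampled live edges (*independent model*). The table shows the approximability of DoV. Each entry stands for an NP-hardness bound together with a randomized polynomial-time algorithm, up to an arbitrarily small $\epsilon$. The parameters $t,k\geq 2$ are fixed, and $o(1)$ refers to $k\to\infty$.

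| Scoring rule | One party message [1] | Correlated model | Independent model |
|---|---|---|---|
| Plurality | $1-1/e$ | $1-1/e$ | $1-1/e$ |
| Borda | $1-1/e$ | $(1+o(1))/\sqrt k$ | $(1+o(1))\ln k/k$ |
| $r$-approval, $2\le r<tk$ | $1-1/e$ | $(2+o(1))/k$ | no constant factor |

The plurality row follows from standard results. For an arbitrary scoring rule, we define two numbers $\gamma_{\rm cor}$ and $\gamma_{\rm ind}$ by optimizing over a single preference list, and we prove the following.

- In the correlated model, the factor $(1-1/e)\gamma_{\rm cor}-\epsilon$ is achievable. The factor $\gamma_{\rm cor}+\epsilon$ is NP-hard, even on deterministic networks.
- In the independent model, the factor $\gamma_{\rm ind}/7$ is achievable and the factor $4\gamma_{\rm ind}+\epsilon$ is NP-hard.

The bounds carry over to MoV, exactly for two parties and up to a factor of two in general. They also carry over to the destructive case after reversing the scoring rule.

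**Outline.** Section 2 reviews earlier work, and Section 3 defines the model and the two parameters. Section 4 contains the hardness results, and Section 5 the matching algorithms. Section 6 lists the remaining questions.

## 2. Related Works

Kempe et al. [12] proved that influence in the Independent Cascade Model (ICM) is monotone and submodular. Hence the greedy algorithm [15] approximates it within $1-1/e-\epsilon$, which is optimal by a result of Feige [10]. Wilder and Vorobeychik [17] applied this framework to single-winner plurality elections, and Corò et al. [9] to general scoring rules. The multi-winner model of [1] was further studied on restricted networks and under linear thresholds in [2]. All these works use one message.

Castiglioni et al. [7, 8] consider messages about several candidates in single-winner plurality elections. Our way of counting the budget and our correlated model follow theirs. In [7], they show that MoV is inapproximable if no set of messages lifts the target from the last position to the first. If $\tau$ messages suffice, they obtain a factor of about $(1-1/e)/(2\tau)$ by giving all of them to each seed. We use this bundling idea too. Alone, it gives a factor of about $1/k$ in our correlated model.

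Garimella et al. [11] and Becker et al. [4] distinguish correlated from heterogeneous campaigns in the problem of balancing information exposure. Becker et al. obtain constant factors in the first setting, also by bundling, and inapproximability in the second. Their reduction uses initial seed sets and campaign-specific edge probabilities, and relies on assumptions such as Gap-ETH. Our results are NP-hardness results in which all messages have the same edge probabilities.

We borrow three technical tools. Testing agreement among the neighbors of a Label Cover vertex goes back to Feige [10]. Replacing vertices by tuples is a simple form of the fortification of Moshkovitz [14]. Our algorithms for the independent model use a correlation inequality of van den Berg and Kahn [6], in the directed form of van den Berg, Häggström and Kahn [5].

## 3. Straight-Party Election Control with Candidate Messages

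There are $t\ge2$ parties $C_1,\dots,C_t$ with $k\ge2$ candidates each, and $C_1$ is the target party. The voters are the nodes of a directed graph $G=(V,E)$, and voter $v$ has a preference list $\pi_v$ over all $tk$ candidates. The candidate in position $i$ receives $f(i)$ points, where $f$ is rational, non-increasing and not constant. For Borda, $f(i)=tk-i$. For $r$-approval, $f(i)$ is $1$ if $i\le r$ and $0$ otherwise. Throughout the paper, $t$, $k$ and $f$ are fixed.

**Model for influence diffusion.** Each edge $(u,v)$ is live independently with probability $b_{uv}$. A message reaches all nodes that have a live path from one of its seeds. We write $z_v(S)$ for the probability that $v$ is reached from $S\subseteq V$.

A *campaign* is a tuple $\mathbf S=(S_c)_{c\in C_1}$, where $S_c$ is the seed set of the message supporting $c$. It is feasible for budget $B$ if $\sum_c|S_c|\le B$. In the correlated model, one set of live edges serves all messages. In the independent model, each message has its own independent sample. The models coincide on *deterministic* instances, where every $b_{uv}$ is $0$ or $1$.

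**Model for updating the preference lists.** Suppose that a voter receives the messages of the set $M\subseteq C_1$. We apply the rule of [1] with $M$ in place of $C_1$. Each maximal run of consecutive members of $M$ moves up by one position, unless it starts at position 1. The candidate that it overtakes drops just below it.

For example, take 2-approval and the list $(o,c,c',o')$, where $c,c'\in C_1$. The two messages separately produce $(c,o,c',o')$ and $(o,c',c,o')$, and the party gains nothing. Together they produce $(c,c',o,o')$, and the party gains a point.

A *block* of a list $\pi$ is a maximal run of target candidates that does not start at position 1. Its first member is its *head*. A *prefix* is the set of candidates in a nonempty initial segment of a block. A prefix $P$ that ends at position $i$ has weight $\Delta_\pi(P)=f(i-1)-f(i)$. All other sets have weight zero. For $z\in[0,1]^{C_1}$ and $p\in[0,1]$, let

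$$g_\pi(z)=\sum_P\Delta_\pi(P)\prod_{c\in P}z_c,\qquad h_\pi(z)=\sum_{c\in C_1}\Delta_\pi(\{c\})z_c,\qquad \bar g_\pi(p)=\sum_P\Delta_\pi(P)p^{|P|}.$$

We identify a set with its indicator vector, so that $g_\pi(M)=\sum_{P\subseteq M}\Delta_\pi(P)$.

**Objective functions.** Let $\mathcal F(C_i,\mathbf S)$ be the expected total score of party $C_i$ after the campaign. As in [1],

$$\mathrm{DoV}(\mathbf S)=\mathcal F(C_1,\mathbf S)-\mathcal F(C_1,\emptyset),$$

$$\mathrm{MoV}(\mathbf S)=\mathrm{DoV}(\mathbf S)+\max_{i\ne1}\mathcal F(C_i,\emptyset)-\max_{i\ne1}\mathcal F(C_i,\mathbf S).$$

**Lemma 1.** *A voter with list $\pi$ who receives the set $M$ increases the score of $C_1$ by $g_\pi(M)$. Moreover, $\mathrm{DoV}\le \mathrm{MoV}\le2\,\mathrm{DoV}$, with equality on the right if $t=2$.*

*Proof.* A run that overtakes a target candidate does not change the set of positions held by $C_1$. A run that overtakes an opponent is the longest prefix of its block contained in $M$. If it has length $\ell$ and the opponent is in position $i$, then $C_1$ gains $f(i)-f(i+\ell)$ and the opponent loses the same amount. This amount is the total weight of the first $\ell$ prefixes of the block, which proves the first claim. The losses of the other parties are nonnegative and sum to DoV, which proves the second. ∎

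We can therefore restrict our attention to DoV. In the destructive case, the messages demote the target candidates by the mirrored rule. Reversing all lists and replacing $f(i)$ by $f(1)-f(tk+1-i)$ turns the loss of $C_1$ into a constructive DoV. The gains of the other parties are nonnegative and sum to this loss, so the same comparison with MoV holds. The reversal preserves Borda and maps $r$-approval to $(tk-r)$-approval.

**Two parameters of the scoring rule.** For the correlated model, define

$$\gamma_{\rm cor}=\max_{0\le\mu\le1}\ \min_{\pi,M:\ g_\pi(M)>0}\ \frac{\mu\, h_\pi(M)+(1-\mu)\frac{|M|}{k}\,g_\pi(C_1)}{g_\pi(M)}.$$

The numerator describes two ways of using the seeds that deliver $M$ without coordinating them. Each seed can send its own message, or it can send all $k$ messages at $k$ times the cost. Taking $M=C_1$ shows that $\gamma_{\rm cor}\le1$.

In the independent model, a message may arrive through many weak edges, and then bundling is less effective. For $y\in[0,1)$, let

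$$\kappa_\pi(y)=\inf\{R\,\bar g_\pi(p)\ :\ R\ge1\text{ an integer},\ p\in[0,1],\ 1-(1-p)^R=y\}.$$

This function is non-decreasing and at most $\bar g_\pi(y)$. Define

$$\gamma_{\rm ind}=\inf_{\pi,\ z\in[0,1)^{C_1}:\ g_\pi(z)>0}\ \frac{h_\pi(z)+\frac1k\sum_{c\in C_1}\kappa_\pi(z_c)}{g_\pi(z)}.$$

Taking all $z_c$ equal shows that $\gamma_{\rm ind}\le2$.

## 4. Hardness Results

We first describe the idea of the reduction. In a YES instance, there are seeds that send one message each and meet at the same voters. In a NO instance, hardly any voter hears from two different in-neighbors, whatever seeds are chosen. A voter can then collect a long prefix only if a single in-neighbor forwards all of it. We rename the target candidates in all possible ways, so that no small bundle of messages is especially useful.

A Label Cover instance consists of a biregular bipartite multigraph with sides $U,W$, alphabets $\Sigma,\Gamma$, and a map $\rho_e:\Sigma\to\Gamma$ for each edge $e$. We write $u_e$ for the endpoint of $e$ in $U$. A labeling of $U$ by $\Sigma$ and of $W$ by $\Gamma$ satisfies $e$ if $\rho_e$ maps the label of $u_e$ to the label of the other endpoint.

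We use the following theorem [3, 16] (see [10] for regularity). For every $s>0$, there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $s$ fraction of the edges.

A campaign may spend its whole budget on a small part of the instance, so we need a version for lists that are short only on average.

**Lemma 2.** *For every $\delta\in(0,1)$, it is NP-hard to distinguish the following two cases for Label Cover with constant-size alphabets.*

- *YES: some labeling satisfies all edges.*
- *NO: for all lists $L(u)\subseteq\Sigma$ with $\sum_u|L(u)|\le k|U|$,*

$$\mathbb E\,\big|\rho_e(L(u_e))\cap\rho_{e'}(L(u_{e'}))\big|\le\delta,\tag{1}$$

*where $w\in W$ is uniform and $e,e'$ are independent uniform edges at $w$.*

*Proof.* Let $\Lambda=6k^2/\delta$ and $s=\delta/(3\Lambda^2)$. Take an instance for this $s$, with left side $U_0$ and left alphabet $\Sigma_0$, and let $D=\lceil6|\Gamma|/\delta\rceil$. Set $U=U_0^D$ and $\Sigma=\Sigma_0^D$. For every $u\in U$, index $i\le D$ and old edge $e_0=(u_i,w)$, join $u$ to $w$ by an edge with map $a\mapsto\rho_{e_0}(a_i)$. The new instance is biregular, and it is satisfiable if the old one is.

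Now suppose that the old instance has value at most $s$. Given a labeling of the new instance, label each $x\in U_0$ as follows: choose a uniform $i$ and a uniform $u$ with $u_i=x$, and take coordinate $i$ of the label of $u$. This preserves the fraction of satisfied edges in expectation. Hence the new instance also has value at most $s$.

For $\phi:U\to\mathbb R$, let $\tilde\phi(w)$ be the average of $\phi(u_e)$ over the edges at $w$, and let $\phi_i(x)=\mathbb E[\phi(u)\mid u_i=x]-\mathbb E\phi$. The functions $\phi_i(u_i)$ are the projections of $\phi-\mathbb E\phi$ on mutually orthogonal subspaces. Also, $\tilde\phi(w)-\mathbb E\phi$ is the average of $\phi_i(x)$ over all $i$ and all old edges $(x,w)$. The inequalities of Jensen and Bessel give

$$\operatorname{Var}\tilde\phi\le\frac1D\sum_i\mathbb E\phi_i^2\le\frac{\operatorname{Var}\phi}{D}.\tag{2}$$

Call $u$ *heavy* if $|L(u)|>\Lambda$. Let $\phi$ be the indicator of the heavy vertices, and let $\phi'(u)=\min\{|L(u)|,|\Gamma|\}$. By (2) and Cauchy–Schwarz, the event that $u_e$ is heavy contributes to (1) at most

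$$\mathbb E_w[\tilde\phi(w)\tilde\phi'(w)]\le\mathbb E\phi\cdot\mathbb E\phi'+\frac{|\Gamma|}D\le\frac{k^2}\Lambda+\frac{|\Gamma|}D\le\frac\delta3.$$

The same holds for the event that $u_{e'}$ is heavy.

For the remaining contribution, label each $u$ with a random element of $L(u)$. Independently, label each $w$ with a random element of $\rho_{e'}(L(u_{e'}))$, where $e'$ is a random edge at $w$. Use arbitrary labels when these sets are empty. If neither $u_e$ nor $u_{e'}$ is heavy, then $e$ is satisfied with probability at least the size of the intersection in (1) divided by $\Lambda^2$. So this contribution is at most $\Lambda^2s=\delta/3$. ∎

The next lemma gives a single reduction for both models. A *pattern* $\theta$ consists of a list $\pi$ and, for each $c\in C_1$, an integer $R_c\ge1$ and a probability $p_c$. We put $z_c=1-(1-p_c)^{R_c}$. Given finitely many patterns with weights $\omega_\theta>0$, define

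$$Y=\sum_\theta\omega_\theta\, g_\pi(z),\qquad X_1=\sum_\theta\omega_\theta\sum_cR_c\,p_c\,\Delta_\pi(\{c\}),$$

$$X_2=\sum_\theta\omega_\theta\sum_cR_c\,\bar g_\pi(p_c),\qquad X_3=\sum_\theta\omega_\theta\sum_cR_c\sum_{P\not\ni c}p_c^{|P|}\Delta_\pi(P),$$

where $\pi$, $R_c$, $p_c$ and $z$ are those of $\theta$. Let $\xi=\max\{X_1,\ X_2/k,\ X_3/(k-1)\}$.

**Lemma 3.** *If $Y>0$, then for every $\epsilon>0$ it is NP-hard to approximate DoV within $\xi/Y+\epsilon$ in the independent model. If every $p_c$ is $0$ or $1$, this holds on deterministic instances.*

*Proof.* By continuity, we may assume that the weights and probabilities are rational. Let $g_{\max}=\max_\pi g_\pi(C_1)$ and $\epsilon'=\epsilon Y/3$. Take an instance from Lemma 2, with $\delta$ so small that

$$\delta\, g_{\max}\sum_\theta\omega_\theta\Big(\sum_cR_c\Big)^2\le\epsilon'.$$

*Construction.* The budget is $B=k|U|$. A *test* consists of a pattern $\theta$, a permutation $\sigma$ of $C_1$, a vertex $w\in W$, and an edge $e_{c,i}$ at $w$ for each $c\in C_1$ and $i\le R_c$. Edges may repeat. The number $n_\theta$ of tests with pattern $\theta$ is polynomial. Choose a polynomially bounded $N\ge Bg_{\max}/\epsilon'$ such that every $N\omega_\theta/n_\theta$ is an integer. The network has three kinds of nodes.

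- There is a *source* $(j,u,a)$ for each $j\in C_1$, $u\in U$ and $a\in\Sigma$.
- For each test and each $\beta\in\Gamma$, there are $N\omega_\theta/n_\theta$ *main voters*. Their list is $\pi$, with each $c\in C_1$ replaced by $\sigma(c)$.
- Each main voter has a private *relay* for each pair $(c,i)$. The relay has an edge of probability $p_c$ to the voter. With $e=e_{c,i}$, it has an incoming edge of probability 1 from every source $(\sigma(c),u_e,a)$ such that $\rho_e(a)=\beta$.

Sources and relays rank $C_1$ in the first $k$ positions, so they contribute nothing to DoV.

*YES case.* Let $(a_u),(\beta_w)$ be a satisfying labeling, and set $S_j=\{(j,u,a_u):u\in U\}$. For each $\theta$, there are $N\omega_\theta$ main voters with $\beta=\beta_w$. Every relay $(c,i)$ of such a voter receives the message of $\sigma(c)$. The voter thus receives this message with probability $z_c$, independently over $c$. Hence $\mathrm{DoV}(\mathbf S)\ge NY$.

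*NO case.* Take any feasible campaign. A seed that is not a source affects only one main voter. Removing all such seeds therefore loses at most $Bg_{\max}\le\epsilon'N$.

Let $T(j,e,\beta)$ be the set of messages seeded at some source $(j,u_e,a)$ with $\rho_e(a)=\beta$. Relay $(c,i)$ receives exactly $T(\sigma(c),e_{c,i},\beta)$. Each label $a$ is mapped to a single $\beta$, so for a uniform $j\in C_1$ and a uniform edge $e$,

$$\mathbb E_{j,e}\sum_\beta|T(j,e,\beta)|\le\frac{B}{k|U|}=1.\tag{3}$$

Let $L(u)$ contain the labels $a$ for which some $(j,u,a)$ is a seed. Then $\sum_u|L(u)|\le k|U|$. If two relays of a main voter both receive a message, its label $\beta$ lies in the intersection in (1) for their two edges. By (1) and a union bound over pairs of relays, there are at most $N\delta\sum_\theta\omega_\theta(\sum_cR_c)^2$ such voters. They contribute at most $\epsilon'N$.

Every other main voter has at most one relay that receives messages. If this is relay $(c,i)$ and it receives $T$, the expected gain of the voter is $\sum_{P:\,\sigma(P)\subseteq T}p_c^{|P|}\Delta_\pi(P)$. We sum this expression over all relays and condition on $j=\sigma(c)$. This bounds the remaining gain by $N\,\mathbb E_{j,e}\sum_\beta\Phi(j,T(j,e,\beta))$, where

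$$\Phi(j,T)=\sum_\theta\omega_\theta\sum_cR_c\sum_Pp_c^{|P|}\Delta_\pi(P)\Pr_\sigma[\sigma(P)\subseteq T\mid\sigma(c)=j].$$

We claim that $\Phi(j,T)\le\xi|T|$. Put $y=|T\setminus\{j\}|/(k-1)$. Whenever $P$ has a member other than $c$, the conditional probability is at most $y$. There are two cases.

**C1.** If $j\in T$, the terms with $P=\{c\}$ sum to $X_1$. Hence

$$\Phi(j,T)\le(1-y)X_1+yX_2\le\xi(1-y+ky)=\xi|T|.$$

**C2.** If $j\notin T$, the terms with $c\in P$ vanish. Hence $\Phi(j,T)\le yX_3\le\xi|T|$.

By the claim and (3), every feasible campaign has $\mathrm{DoV}\le N(\xi+2\epsilon')<(\xi/Y+\epsilon)NY$. An algorithm with factor $\xi/Y+\epsilon$ would therefore separate YES from NO instances. The value of its output can be computed exactly on this network, since the only random edges go from relays to main voters. ∎

**Correlated model.** Here we only need deterministic patterns.

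**Theorem 1.** *For every fixed $t,k\ge2$, scoring rule $f$ and $\epsilon>0$, it is NP-hard to approximate DoV within $\gamma_{\rm cor}+\epsilon$, even on deterministic instances. Moreover, $\gamma_{\rm cor}\le\lceil\sqrt k\rceil/k$ for Borda, and $\gamma_{\rm cor}\le2/(k+1)$ for $r$-approval with $2\le r<tk$.*

*Proof.* Write $\gamma=\gamma_{\rm cor}$. By the minimax theorem, there is a distribution $\nu$ on the pairs $(\pi,M)$ with $g_\pi(M)>0$ such that

$$\mathbb E_\nu\frac{h_\pi(M)}{g_\pi(M)}\le\gamma,\qquad\mathbb E_\nu\frac{|M|\,g_\pi(C_1)}{k\,g_\pi(M)}\le\gamma.$$

For each pair in its support, take the pattern with list $\pi$ and all $R_c=1$, where $p_c=1$ for $c\in M$ and $p_c=0$ otherwise. Give it weight $\nu(\pi,M)/g_\pi(M)$. Then $Y=1$, $X_1\le\gamma$ and $X_2\le k\gamma$. Every prefix contained in $M$ has a member $c\in M$, so $X_2-X_3\ge Y$. Since $\gamma\le1$, we get $X_3\le k\gamma-1\le(k-1)\gamma$. Thus $\xi\le\gamma$, and Lemma 3 applies.

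For Borda, let $\ell=\lceil\sqrt k\rceil$. Take a list that starts with $k-\ell$ target candidates, then one opponent, and then the set $M$ of the other $\ell$ target candidates. We have $h_\pi(M)=1$ and $g_\pi(M)=g_\pi(C_1)=\ell$. Hence $\gamma\le\max\{1/\ell,\ell/k\}=\ell/k$.

For $r$-approval, only a prefix ending at position $r+1$ has positive weight. Since $r\geq 2$, there are lists in which this prefix has one member and lists in which it has two. Taking $M$ to be this prefix gives

$$\gamma\le\max_\mu\min\Big\{\mu+\frac{1-\mu}k,\ \frac{2(1-\mu)}k\Big\}=\frac2{k+1}.\qquad∎$$

**Independent model.** We now let each message arrive through many relays.

**Theorem 2.** *Fix $t,k\ge2$ and $\epsilon>0$. In the independent model, it is NP-hard to approximate DoV within:*

1. *$4\gamma_{\rm ind}+\epsilon$, for every fixed scoring rule;*
2. *any positive constant, for $r$-approval with $2\le r<tk$;*
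3. *$(1+o(1))\ln k/k$, for Borda.*

*Proof.* For the first claim, take any $\pi$ and $z$ from the definition of $\gamma_{\rm ind}$. Obtain $z'$ from $z$ by halving the coordinates of the heads. Each prefix contains exactly one head, so $g_\pi(z')=g_\pi(z)/2$. For $\eta>0$, choose $R_c$ and $p_c$ with

$$1-(1-p_c)^{R_c}=z'_c,\qquad R_c\,\bar g_\pi(p_c)\le\kappa_\pi(z_c)+\eta.$$

This is possible because $\kappa_\pi$ is non-decreasing. Use this single pattern with weight 1, so that $Y=g_\pi(z)/2$. For a head $c$, we have $R_cp_c\le-\ln(1-z_c/2)\le z_c$, and therefore $X_1\le h_\pi(z)$. Since $X_3\le X_2$ and $k-1\ge k/2$,

$$\frac\xi Y\le4\cdot\frac{h_\pi(z)+\frac1k\sum_c\kappa_\pi(z_c)+\eta}{g_\pi(z)}.$$

The right side can be made arbitrarily close to $4\gamma_{\rm ind}$, and Lemma 3 applies.

For the second claim, take a list with an opponent in position $r-1$ and target candidates in positions $r$ and $r+1$. Then $h_\pi=0$ and $\bar g_\pi(p)=p^2$. If $1-(1-p)^R=y$, then $Rp^2\le\ln^2(1-y)/R$. Hence $\kappa_\pi=0$ and $\gamma_{\rm ind}=0$.

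For the third claim, let $k\ge3$, and take a list with one opponent on top, followed by all of $C_1$. Let $x=\ln k+\ln\ln k$, and set $R_c=R$ and $p_c=1-e^{-x/R}$ for all $c$. With weight 1, we have

$$Y\ge k(1-e^{-x})^k\ge k(1-1/\ln k).$$

As $R\to\infty$, we have $X_1\to x$ and $X_2\to kx$. For a sufficiently large constant $R$, this gives $\xi\le(x+1)k/(k-1)$, and hence $\xi/Y\le(1+o(1))\ln k/k$. Apply Lemma 3 with $\epsilon=1/k$. ∎

## 5. Approximation Algorithms

Let $\mathbf S^*$ be an optimal campaign and let OPT be its DoV. We may assume that $B\le k|V|$ and $\mathrm{OPT}>0$. Then some voter has a prefix of positive weight with at most $B$ members. Seeding this voter directly shows that OPT is at least the smallest positive value of $f(i-1)-f(i)$, which is a constant.

There are at most $2^{k|V|}$ campaigns. By Hoeffding's inequality and a union bound, polynomially many samples estimate all the values $\mathrm{DoV}(\mathbf S)$ and $z_v(S)$ within any inverse-polynomial error, with high probability. The other functions that we evaluate are Lipschitz in the values $z_v(S)$. The errors over at most $B$ greedy steps can therefore be kept below $\epsilon\cdot\mathrm{OPT}$, and we describe the algorithms with exact values.

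If $B$ is below a constant, we try all feasible campaigns. Thus we may assume that $B\ge\max\{k^2,k/\epsilon\}$.

**Correlated model.** We call $f$ *convex* if $f(i)-f(i+1)$ is non-increasing in $i$, as it is for Borda.

**Theorem 3.** *Fix $t,k\ge2$, $f$ and $\epsilon>0$. In the correlated model, a randomized polynomial-time algorithm approximates DoV within*

$$\max\{(1-1/e)\gamma_{\rm cor},\ 1-e^{-2/(k+1)}\}-\epsilon.$$

*If $f$ is convex, it also achieves the factor $1-e^{-1/\sqrt k}-\epsilon$.*

*Proof.* A *single move* adds a node to one set $S_c$ and costs 1. A *bundle move* adds a node to all these sets and costs $k$. While at least $k$ units of budget remain, the algorithm makes the move with the largest increase in DoV per unit of cost, as in budgeted coverage [13].

Fix a list $\pi$ and omit it from the notation. For $M,M'\subseteq C_1$, put

$$I(M,M')=\sum_{c\in M}\big(g(M'\cup\{c\})-g(M')\big).$$

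Suppose that $\mu\in[0,1]$ and $0\le a\le b\le1$, with $b>0$, satisfy

$$\mu I(M,M')+(1-\mu)\frac{|M|}k\big(g(C_1)-g(M')\big)\ge a\,g(M)-b\,g(M')\tag{4}$$

for all $\pi$, $M$ and $M'$.

Let $\mathbf S$ be the current campaign and let $d$ be the best increase per unit of cost. For each pair $(s,c)$ with $s\in S_c^*$, take $\mu$ times the increase of the single move $(s,c)$, plus $(1-\mu)/k$ times the increase of the bundle move at $s$. The sum over all pairs is at most $Bd$.

Now fix the live edges and a voter, who receives $M$ under $\mathbf S^*$ and $M'$ under $\mathbf S$. For each $c\in M$, some $s\in S^*_c$ reaches this voter. So the voter contributes at least the left side of (4) to the sum. Adding over voters and taking expectations gives $Bd\ge a\,\mathrm{OPT}-b\,\mathrm{DoV}(\mathbf S)$.

After a move of cost $x$, the quantity $\frac ab\mathrm{OPT}-\mathrm{DoV}(\mathbf S)$ is thus at most $1-bx/B$ times its previous value. The total cost exceeds $B-k\ge(1-\epsilon)B$, so the final factor is at least $\frac ab(1-e^{-b(1-\epsilon)})$.

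It remains to prove (4) for three choices of the parameters. It is trivial for $M=\emptyset$. Otherwise, let $J$ be the total weight of the prefixes contained in $M$ but not in $M'$. Then

$$g(C_1)-g(M')\ge J\ge g(M)-g(M').$$

**C1.** Let $a=\gamma_{\rm cor}$ and $b=1$, and let $\mu$ attain the maximum in the definition of $\gamma_{\rm cor}$. We have $I(M,M')\ge h(M\setminus M')\ge h(M)-g(M')$. Since $\mu+(1-\mu)|M|/k\le1$, inequality (4) follows from the definition of $\gamma_{\rm cor}$.

**C2.** Let $a=b=2/(k+1)$ and $\mu=1/(k+1)$. The left side of (4) is at least $(I(M,M')+|M|J)/(k+1)$. This is at least $2J/(k+1)$, because $I(M,M')\ge J$ when $|M|=1$.

**C3.** Let $f$ be convex, $a=b=1/\sqrt k$ and $\mu=1/2$. Each block has at most $|M|$ prefixes counted in $J$. The shortest of them has the largest weight, and it is completed by adding one member of $M$ to $M'$. Hence $I(M,M')\ge J/|M|$, and the left side of (4) is at least

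$$J\Big(\frac1{2|M|}+\frac{|M|}{2k}\Big)\ge \frac J{\sqrt k}.\qquad∎$$

**Independent model.** Here the expected gain of voter $v$ is $g_{\pi_v}\big((z_v(S_c))_{c\in C_1}\big)$. Our algorithms return the better of two campaigns. The first is obtained by greedily maximizing

$$A(\mathbf S)=\sum_v\sum_c\Delta_{\pi_v}(\{c\})\,z_v(S_c)\le\mathrm{DoV}(\mathbf S).$$

This function is monotone and submodular in the set of chosen pairs $(s,c)$. So the first campaign has value

$$D_1\ge(1-1/e)A(\mathbf S^*).\tag{5}$$

For plurality, $A=\mathrm{DoV}$ in both models, and the problem contains ordinary influence maximization. This gives the first row of the table.

The second campaign gives all $k$ messages to a single set $S$ of at most $\lfloor B/k\rfloor$ nodes. Its value $D_2=\sum_v\bar g_{\pi_v}(z_v(S))$ need not be submodular in $S$. We work instead with

$$m_v(S)=-\ln(1-z_v(S))\in[0,\infty].$$

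**Lemma 4.** *Let $\psi:[0,\infty)\to\mathbb R$ be concave, non-decreasing and eventually constant, and let $\psi(\infty)$ be that constant. Then $S\mapsto\psi(m_v(S))$ is monotone and submodular.*

*Proof.* Let $Q(S)=1-z_v(S)$. Theorem 3.1 of [5] (see inequality (17) there), applied to the reversed graph, states that

$$Q(S_1)Q(S_2)\le Q(S_1\cap S_2)\,Q(S_1\cup S_2)$$

for all $S_1,S_2\subseteq V\setminus\{v\}$. The inequality is trivial if either set contains $v$.

Let $S\subseteq S'$ and $s\notin S'$. If $m_v(S')=\infty$, adding $s$ to $S'$ changes nothing. Otherwise, taking $S_1=S\cup\{s\}$ and $S_2=S'$ gives

$$m_v(S'\cup\{s\})-m_v(S')\le m_v(S\cup\{s\})-m_v(S).$$

Since $m_v(S)\le m_v(S')$ and $\psi$ is concave and non-decreasing, the same inequality holds for $\psi\circ m_v$. Monotonicity is immediate. ∎

**Theorem 4.** *For every fixed $t,k\ge2$ and $f$, a randomized polynomial-time algorithm approximates DoV within $\gamma_{\rm ind}/7$ in the independent model.*

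*Proof.* Assume that $\gamma_{\rm ind}>0$. For each list $\pi$, define

$$\psi_\pi(x)=\min\Big\{x\,h_\pi(C_1),\ \ g_\pi(C_1),\ \ \min_{i\in\{1,\dots,k\}}\Big(1+\frac xi\Big)\bar g_\pi(1-e^{-i})\Big\}.$$

This function is concave and non-decreasing, and $\psi_\pi(0)=0$. It vanishes identically if $h_\pi(C_1)=0$, and otherwise it equals $g_\pi(C_1)$ for large $x$. We claim that, for $y=1-e^{-x}$,

$$\kappa_\pi(y)\le\psi_\pi(x)\le3\,\bar g_\pi(y).\tag{6}$$

The claim is trivial for $x=0$. For $x>0$, recall that $\kappa_\pi(y)=\inf_RR\,\bar g_\pi(1-e^{-x/R})$. The choices $R\to\infty$, $R=1$ and $R=\lceil x/i\rceil$ bound this infimum by the three kinds of terms in $\psi_\pi$. This proves the left inequality. For the right one, there are three ranges.

- If $x\le1$, then $x\le2y$, so $x\,h_\pi(C_1)\le2\bar g_\pi(y)$.
- If $1<x\le k$, the term with $i=\lfloor x\rfloor$ is at most $3\bar g_\pi(y)$.
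- If $x>k$, then $y^k\ge1-ke^{-k}\ge1/2$, so $g_\pi(C_1)\le2\bar g_\pi(y)$.

Let $\Psi(S)=\sum_v\psi_{\pi_v}(m_v(S))$ and $\Psi^*=\frac1k\sum_c\Psi(S_c^*)$. Apply the definition of $\gamma_{\rm ind}$ and (6) to each voter, using continuity for probabilities equal to 1. This gives

$$\gamma_{\rm ind}\,\mathrm{OPT}\le A(\mathbf S^*)+\Psi^*.\tag{7}$$

We build $S$ by $\lfloor B/k\rfloor$ greedy steps for $\Psi$. By Lemma 4, at each step

$$\sum_c\sum_{s\in S^*_c}\big(\Psi(S\cup\{s\})-\Psi(S)\big)\ge\sum_c\big(\Psi(S\cup S_c^*)-\Psi(S)\big).\tag{8}$$

The left side has at most $B$ terms, and the right side is at least $k(\Psi^*-\Psi(S))$. So each step gains at least $\frac kB(\Psi^*-\Psi(S))$. With $\alpha=1-e^{-(1-\epsilon)}$, the final set therefore satisfies $3D_2\ge\Psi(S)\ge\alpha\Psi^*$.

Together with (5) and (7), this yields $4\max\{D_1,D_2\}\ge\alpha\,\gamma_{\rm ind}\,\mathrm{OPT}$. The theorem follows for small $\epsilon$, since $(1-1/e)/4>1/7$. ∎

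For Borda, we can remove the constant loss. The greedy algorithm slows down only when $m_v(S)$ is large for many voters, and in that case the second campaign already has a large value.

**Theorem 5.** *For Borda in the independent model and fixed $t,k\geq 2$, a randomized polynomial-time algorithm approximates DoV within $(1-o(1))\ln k/k$.*

*Proof.* Let $k$ be large and put $\tau=k/\ln^2k$. Call a voter *long* if its list has a block with at least $\tau$ members. Call a pair $(v,c)$ *safe* if $v$ is long and $z_v(S_c^*)\ge1-1/\tau$. Let $Z$ be the number of safe pairs. We first show that

$$\mathrm{OPT}\le Z+\tau A(\mathbf S^*).\tag{9}$$

Consider a block $(c_1,\dots,c_\ell)$ of voter $v$, and write $y_i=z_v(S^*_{c_i})$. The block contributes $\sum_{j\le\ell}y_1\cdots y_j$ to OPT and $y_1$ to $A(\mathbf S^*)$. If $v$ is not long, the sum is at most $\tau y_1$. If $v$ is long, each term for which $(v,c_j)$ is safe is at most 1. The $i$-th of the other terms is at most $y_1(1-1/\tau)^{i-1}$, so these terms sum to at most $\tau y_1$. This proves (9).

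For a long voter, let $x_v(S)=\min\{m_v(S),\ln\tau\}$. We now set $\Psi(S)=\sum_{v\text{ long}}x_v(S)$ and build $S$ by $\lfloor B/k\rfloor$ greedy steps for this function. Inequality (8) holds again by Lemma 4.

Let $d_v(S)=\bar g_{\pi_v}(z_v(S))$ be the gain of $v$ when all messages are given to $S$. For a long voter and $x=x_v(S)$,

$$d_v(S)\ge\sum_{j=1}^{\lceil\tau\rceil}(1-e^{-x})^j\ge(e^x-1)\big(1-\exp(-\tau e^{-x})\big).$$

The last factor is always at least $1/2$, and it is $1-o(1)$ for $x\le2$. As $e^x-1\ge x+x^2/2$, we get $d_v(S)\ge(1-o(1))x$ and $d_v(S)\ge x^2/4$. With $\lambda=\sqrt{\ln k}$, these bounds imply

$$x_v(S)\le(1+o(1))\,d_v(S),\qquad x_v(S)\le\lambda+\frac{4\,d_v(S)}\lambda.\tag{10}$$

Every intermediate set $S$ satisfies $\sum_vd_v(S)\le D_2$, and each voter occurs in at most $k$ safe pairs. By the second inequality in (10), the right side of (8) is therefore at least

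$$\sum_{(v,c)\text{ safe}}\big(\ln\tau-x_v(S)\big)\ge Z(\ln\tau-\lambda)-\frac{4kD_2}\lambda.$$

Each greedy step increases $\Psi$ by at least $1/B$ times this amount. Since $B\ge k^2$, the ratio $\lfloor B/k\rfloor/B$ lies between $(1-1/k)/k$ and $1/k$. By the first inequality in (10), the final set satisfies

$$(1+o(1))D_2\ge\Psi(S)\ge(1-o(1))\frac{\ln k}k\,Z-\frac{4D_2}\lambda.$$

Thus $Z\le(1+o(1))\frac k{\ln k}D_2$. Substituting this bound and (5) into (9), we obtain

$$\mathrm{OPT}\le(1+o(1))\frac k{\ln k}D_2+\frac{2k}{\ln^2k}D_1\le(1+o(1))\frac k{\ln k}\max\{D_1,D_2\}.\qquad∎$$

## 6. Conclusions and Future Work

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the guarantee of [1] for straight-party voting does not extend to campaigns with one message per target candidate. The best factor then depends on the size of the party, on the scoring rule, and on whether the messages travel together. We determined it up to a universal constant for every scoring rule, and asymptotically in $k$ for Borda and approval.

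Three questions remain open. The first is the exact factor for fixed $k$: for $r$-approval with $r\ge2$ in the correlated model, our bounds are $1-e^{-2/(k+1)}$ and $2/(k+1)$. The second concerns small budgets when $k$ is part of the input, where exhaustive search is no longer polynomial. The third is the remaining part of the proposal in [1], in which messages may also concern candidates of other parties. Lemma 1 does not cover such messages, since they can change the margin of victory without changing the score of the target party.
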